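# Convergence of the rank-one iteration to the pseudospectral abscissa is undecidable for polynomial eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Michiels and Guglielmi, which approximates the $\epsilon$-pseudospectral abscissa of a nonlinear eigenvalue problem by the rightmost eigenvalues of a sequence of rank-one perturbations. For small $\epsilon$, under nondegeneracy conditions, it is known to converge to the abscissa. We show that this result cannot be completed to a computable criterion for general $\epsilon$.

In exact arithmetic, it is undecidable whether the iteration converges to the pseudospectral abscissa. When it does, the number of steps needed to bring the error below one has no computable bound. Both statements hold for real symmetric $5\times5$ matrix polynomials of one fixed degree, with rational coefficients, $\epsilon=1$, and only the constant coefficient perturbed. The estimates in our examples never decrease, so the results also cover the monotone variant of the algorithm. We further show that the eigenvalues generated by that variant need not converge.

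The construction carries over to spectral value sets, and to retarded delay eigenvalue problems with computable coefficients and a diagonal mass matrix. It does not cover the unstructured standard eigenvalue problem.

**Keywords.** Pseudospectral abscissa, nonlinear eigenvalue problem, rank-one iteration, counter machine, undecidability.

## 1. Introduction

The pseudospectral abscissa measures how far to the right the eigenvalues of a system can be moved by perturbations of a given size. Its sign tells whether stability is robust. For the eigenvalue problem
$$F(\lambda)v=0,\qquad F(\lambda)=\sum_{i=1}^m A_i\,p_i(\lambda), \tag{1.1}$$
with entire functions $p_i$ and weights $w_i\in(0,\infty]$, it is defined by
$$\alpha_\epsilon=\sup\Big\{\Re(\lambda):\ \det\sum_{i=1}^m (A_i+\delta A_i)p_i(\lambda)=0 \text{ for some } \|\delta A_i\|\le \epsilon/w_i\Big\}.$$

Guglielmi and Overton [7] proposed approximating $\alpha_\epsilon$ for a matrix by repeatedly computing a rightmost eigenvalue and building a new rank-one perturbation from its eigenvectors. Michiels and Guglielmi [11] extended the method to (1.1). Guglielmi, Gürbüzbalaban and Overton [6] extended it to spectral value sets, where it is used to approximate $\mathcal H_\infty$ norms; see also [13]. Later developments include subspace methods [9, 10] and fixed-point iterations with starting points chosen by perturbation theory [1].

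The convergence theorems of [7, 11] assume that $\epsilon$ is small. For larger $\epsilon$, the experiments in [11, Section 5] show chaotic iterates and convergence to points that are only locally rightmost. Two remedies are proposed there: a safeguard that keeps the real parts from decreasing, and restarts from several dominant eigenvalues. Whether the safeguarded iterates always converge to a rightmost point is left open in [11, Remark 5.1]. This raises the question of how far the theory can be extended. One might hope to characterize the problems on which the method succeeds, or at least to bound the number of steps on those problems.

We prove that neither can be done in a computable way. In exact arithmetic, the iteration applied to a $5\times5$ matrix polynomial can execute any two-counter machine, one instruction per eigenvalue computation, while its estimates increase. It converges to $\alpha_\epsilon$ if and only if the machine halts. The obstruction belongs to the iteration: for the same problems, $\alpha_\epsilon$ can be computed by criss-cross methods [2, 5].

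The construction uses a feature of nonlinear problems, namely that many eigenvalues can share one eigenvector. We arrange that, at a particular rank-one perturbation, one conjugate pair of eigenvalues for each rule of the machine lies on the imaginary axis. Near this perturbation, four small components of the eigenvector determine which pair is rightmost. The selected eigenvalue then rescales these components, and this updates the configuration of the machine.

Simulating machines by specially designed piecewise smooth maps is a classical technique [3, 8, 14]. Our greedy model in §3.1 is related in spirit to the Waterfall Model [16], where the smallest of several counters selects an additive update. Simulations that tolerate a small total error also appear in [15]. For Newton's method, the set of successful starting points is undecidable in the real-number model [4], because of the geometry of that set. Here the undecidability is in Turing's sense, and the simulation must be carried out by a prescribed algorithm, from its prescribed starting point and with monotone estimates. We know of no earlier result of this kind for the iterations of [6, 7, 11].

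Section 2 recalls the algorithm and states the main theorem. The eigenvalue problems are constructed in Section 3 and analyzed in Section 4. Section 5 derives the consequences and Section 6 discusses their scope. Delay eigenvalue problems are treated in Appendix A.

**Notation.** The imaginary unit is $\mathrm i$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $|y|$ is the entrywise absolute value of a vector $y$. A matrix is symmetric if it equals its transpose. A function is real if $f(\bar\lambda)=\overline{f(\lambda)}$. A polynomial is Hurwitz if all its zeros have negative real part.

## 2. Assumptions and main result

We use the simplest perturbation structure allowed in [11], which is also the one in Examples 2–4 of that paper.

**ASSUMPTION 2.1.** *We have $p_1\equiv1$, $w_1=1$, $w_i=\infty$ for $i>1$, and $\epsilon=1$.*

The perturbed characteristic matrices are then $F(\lambda)-\Delta$ with $\Delta$ complex and $\|\Delta\|\le1$. Algorithm 2 of [11] takes the following form.

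**ALGORITHM 1** (rank-one iteration). *Set $\Delta_0=0$ and let $\lambda_1$ be a rightmost eigenvalue of $F$. For $k=1,2,\dots$:*

1. *Compute unit left and right eigenvectors $u_k,v_k$ of $F-\Delta_{k-1}$ at $\lambda_k$, with $u_k^*F'(\lambda_k)v_k>0$.*
2. *Set $\Delta_k=u_kv_k^*$ and let $\lambda_{k+1}$ be a rightmost eigenvalue of $F-\Delta_k$.*

If $\lambda_k$ is simple, step 1 determines $\Delta_k$ uniquely. Ties between rightmost eigenvalues may be broken in any way. The monotone variant [11, Algorithm 3] modifies a step only if the real part has decreased, so it agrees with Algorithm 1 on every run with nondecreasing real parts. To cover restarts, we also allow $\lambda_1$ to be any of a fixed number of rightmost eigenvalues. The implementation in [11] uses three.

A *counter machine* has states $1,\dots,Q$ and two counters $n_1,n_2\in\mathbb N=\{0,1,\dots\}$. Each state $q<Q$ carries one of the following instructions, with $i\in\{1,2\}$:

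- increase $n_i$ by one and go to state $q'$;
- if $n_i=0$, go to $q'$; otherwise decrease $n_i$ by one and go to $q''$.

We count an instruction of the first kind as one *rule*. An instruction of the second kind counts as two, a zero rule and a decrement rule. The halting state $Q$ has one rule, which changes nothing. Number the rules $1,\dots,R$, with the halting rule last. Exactly one rule applies to each configuration $c=(q,n_1,n_2)$.

On input $a\in\mathbb N$ the machine passes through configurations $c_1=(1,a,0),c_2,\dots$. Let $K(a)$ be the first $k$ for which $c_k$ has state $Q$, and put $K(a)=\infty$ if there is none. By Minsky's theorem [12, Chapter 14], there is a counter machine for which the set $\{a:K(a)<\infty\}$ is undecidable.

**THEOREM 2.2.** *Fix a counter machine and an integer $\nu\ge1$. There are an integer $d$ and a computable sequence $(F_a)_{a\in\mathbb N}$ of real symmetric $5\times5$ matrix polynomials of degree $d$, with rational coefficients and nonsingular leading coefficient, such that the following holds under Assumption 2.1.*

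*Each $F_a$ has $\alpha_\epsilon>1$. Every run of Algorithm 1 in exact arithmetic, started at one of the $2\nu$ rightmost eigenvalues of $F_a$, has these properties.*

1. *All $\lambda_k$ are simple eigenvalues, and $\Re(\lambda_k)$ is nondecreasing.*
2. *If $K(a)=\infty$, then $\Re(\lambda_k)$ increases strictly to $0$.*
3. *If $K(a)<\infty$, then $\Re(\lambda_k)<0$ for $k\le K(a)+1$, $\Re(\lambda_k)>1$ for $k\ge K(a)+2$, and $\Re(\lambda_k)\to\alpha_\epsilon$.*

Since the leading coefficient is nonsingular and unperturbed, the pseudospectra are bounded. In particular, Assumption 2.1 of [11] holds.

## 3. Constructing the eigenvalue problem

We first express the machine as a greedy power iteration, and then embed that iteration in a characteristic matrix.

### 3.1. A greedy model of the machine

For a parameter $\eta>0$, encode $c=(q,n_1,n_2)$ by
$$\zeta(c)=\big(1,\ q,\ \eta2^{-n_1},\ \eta2^{-n_2}\big)^T.$$
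Each rule $j$ will have a real diagonal matrix $T_j$, a weight $\gamma_j$, and a cost
$$L_j(y)=\gamma_j\Big(1-\frac{y^TT_jy}{y^Ty}\Big),\qquad y\in\mathbb R^4\setminus\{0\}.$$
The cost depends only on the direction of $|y|$.

**PROPOSITION 3.1.** *There are a rational $\eta\in(0,1/2]$, rational numbers $\beta_j$, and nonsingular rational diagonal matrices $S_j$ with the following property. For sufficiently small $t>0$, put $T_j=tS_j$ and $\gamma_j=1+t\beta_j$. Then there is $\chi>0$ such that, whenever rule $j$ applies to $c$ and leads to $c'$,*

1. *$|T_j\zeta(c)|$ is a positive multiple of $\zeta(c')$;*
2. *$L_l(\zeta(c))\ge L_j(\zeta(c))+\chi$ for every rule $l\ne j$.*

*Proof.* Put $X_q=q^2/(1+q^2)$. For a rule $j$ leading from state $q$ to state $q'$, define
$$g_j=\frac{2X_q}{1+q'/q},\qquad S_j=g_j\operatorname{diag}\big(-1,\ q'/q,\ s_{j1},\ s_{j2}\big),$$
where
$$s_{ji}=\begin{cases}-1/2&\text{if } j \text{ increments } n_i,\\ -2&\text{if } j \text{ decrements } n_i,\\ 1&\text{if } j \text{ is a zero rule for } n_i,\\ -1&\text{otherwise.}\end{cases}$$
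Assertion 1 follows at once.

Set $\beta_j=X_q^2-g_j+o_j$. Here $o_j=0$ unless $j$ is a zero rule. In that case, with $l$ the decrement rule of the same state, put
$$o_j=\frac{(2g_j+g_l)\,\eta^2}{2(1+q^2)}.$$
Given a configuration $c$, let $r_i=\zeta_i(c)^2/\|\zeta(c)\|^2$ and $G_j=\sum_i(S_j)_{ii}r_i-\beta_j$. Since $\sum_i r_i=1$,
$$G_j=2X_qr_2-X_q^2+g_j\big((1+s_{j1})r_3+(1+s_{j2})r_4\big)-o_j. \tag{3.1}$$
If $c$ has state $\hat q$, this gives
$$G_j=X_{\hat q}^2-(X_{\hat q}-X_q)^2+O(\eta^2),$$
uniformly in the counters. The numbers $X_q$ are distinct. We can therefore fix $\eta$ so small that each rule of state $\hat q$ has a larger value of $G$ than every rule of another state, by a margin independent of $c$.

It remains to compare the zero rule $j$ and the decrement rule $l$ when the current state $q$ tests $n_i$. By (3.1),
$$G_j-G_l=\frac{(2g_j+g_l)\eta^2}{1+q^2}\left(4^{-n_i}\frac{1+q^2}{\|\zeta(c)\|^2}-\frac12\right).$$
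As $\eta\le1/2$, the quotient $(1+q^2)/\|\zeta(c)\|^2$ lies in $[3/4,1]$. The expression in parentheses is thus at least $1/4$ if $n_i=0$, and at most $-1/4$ otherwise. So the applicable rule always maximizes $G$ with a uniform margin. Assertion 2 follows from the uniform expansion $L_j(\zeta(c))=1-tG_j+O(t^2)$. $\square$

### 3.2. Interpolation

Let $J=R+\nu$, and take the nodes $\mu_j=\mathrm ij$ for $j=\pm1,\dots,\pm J$. Nodes with $|j|\le R$ represent the rules. The remaining nodes supply the starting eigenvalues. For $j>R$ put $S_j=I$ and $T_j=tI$. Define
$$\kappa_j=\begin{cases}\gamma_j,&1\le j<R,\\ (1+\mathrm i)\gamma_R,&j=R,\\ 1/4,&R<j\le J,\end{cases}\qquad \kappa_{-j}=\bar\kappa_j,\qquad T_{-j}=T_j .$$
Let $t_-$ and $t_+$ be the smallest and largest moduli of the diagonal entries of all the $T_j$. We call a rational $t>0$ *admissible* if Proposition 3.1 applies and
$$0.9\le\gamma_j\le1.1,\qquad t_+\le1/20,\qquad t_+^3\le t_-/2. \tag{3.2}$$
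All sufficiently small rational $t>0$ are admissible.

The next lemma lets us prescribe values at the nodes without creating unwanted zeros in the right half plane. Write $\Pi(\lambda)=\prod_{j=1}^J(\lambda^2+j^2)$.

**LEMMA 3.2.** *For every $C>1$ there is $M_0$ with the following property. If $M\ge M_0$ and $b_1,\dots,b_J\in\mathbb Q+\mathrm i\mathbb Q$ satisfy $1/C\le|b_j|\le C$, then some Hurwitz polynomial $f\in\mathbb Q[\lambda]$ of degree $2JM$ satisfies $f(\mu_j)=b_j$ for $1\le j\le J$.*

*Proof.* The real even polynomial $1+\Pi^2$ has no imaginary zeros. It therefore equals $s(\lambda)s(-\lambda)$ for a real monic Hurwitz polynomial $s$ of degree $2J$. In particular, $|s(\mu_j)|=1$.

Suppose each $z_j$ lies in a sufficiently small neighborhood of $s(\mu_j)$. Adding to $s$ a small real interpolating polynomial of degree less than $2J$ gives a Hurwitz polynomial $\tilde s$ with $\tilde s(\mu_j)=z_j$. The $M$th roots of $b_j$ have modulus between $C^{-1/M}$ and $C^{1/M}$, and their arguments are spaced by $2\pi/M$. For $M\ge M_0(C)$ we can therefore take $z_j$ to be one of them.

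Then $\tilde s^M$ has all the required properties except rationality. The interpolation conditions are rational linear equations in the coefficients, so rational solutions are dense among real solutions. Being Hurwitz of exact degree $2JM$ is an open condition, which completes the proof. $\square$

**PROPOSITION 3.3.** *There are an admissible $t$, polynomials $P,\omega\in\mathbb Q[\lambda]$, a diagonal $4\times4$ matrix $D$ over $\mathbb Q[\lambda]$, and a half plane $H=\{\Re(\lambda)\ge-\sigma\}$ with $\sigma>0$, such that:*

- **(H1)** *The zeros of $P$ in $H$ are exactly the nodes, and $P'(\mu_j)=1/\kappa_j$.*
- **(H2)** *$D$ is invertible on $H$, with $\|D^{-1}\|\le1/20$ there, and $D(\mu_j)=T_j^{-1}$.*
- **(H3)** *$\omega(\mu_j)=\omega'(\mu_j)=0$ for $|j|\le R$, and $\omega(\mu_j)=1$ for $|j|>R$.*
- **(H4)** *$(1+|\omega|+|\omega|^2\|D^{-1}\|)/|P|$ stays bounded as $|\lambda|\to\infty$ in $H$.*

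*Moreover, $P$ and the diagonal entries of $D$ have a common degree $d>\deg\omega$.*

*Proof.* Let $\omega$ be the Hermite interpolant defined by (H3). It has real rational coefficients and degree less than $4J$.

Choose $C$ so that the annulus in Lemma 3.2 contains all numbers $1/(S_j)_{ii}$, and all numbers $1/(\kappa\Pi'(\mu_j))$ with $1/4\le|\kappa|\le2$. Fix $M\ge\max(M_0+1,4)$ and put $d=2JM$. The lemma gives Hurwitz polynomials $f_1,\dots,f_4$ of degree $d$ with $f_i(\mu_j)=1/(S_j)_{ii}$. Their moduli are bounded away from zero on some half plane $H$ of the stated form. For a small admissible $t$, the matrix $D=t^{-1}\operatorname{diag}(f_1,\dots,f_4)$ therefore satisfies (H2).

The $\kappa_j$ are now fixed. Take a Hurwitz polynomial $f_0$ of degree $2J(M-1)$ with $f_0(\mu_j)=1/(\kappa_j\Pi'(\mu_j))$, and set $P=\Pi f_0$. After decreasing $\sigma$ if necessary, (H1) holds. Finally, (H4) follows from $d>2\deg\omega$. $\square$

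### 3.3. The characteristic matrix

Let $\delta_0>0$ be a small rational number, independent of $a$. For the input $a$, put
$$\delta=\delta_02^{-a},\qquad h=\delta^4,\qquad b=\frac{\delta}{t}\,\zeta(1,a,0),$$
and define
$$F(\lambda)=\begin{bmatrix}1+\omega(\lambda)+P(\lambda)/h&-\omega(\lambda)b^T\\ -\omega(\lambda)b&D(\lambda)\end{bmatrix},\qquad F_a(\lambda)=F(h\lambda/4). \tag{3.3}$$
These matrix polynomials are real, symmetric and rational, of degree $d$, with nonsingular leading coefficient. Apart from $a$, they depend on finitely many fixed rational numbers, so $a\mapsto F_a$ is computable.

Passing from $F$ to $F_a$ multiplies $\alpha_\epsilon$ and all iterates $\lambda_k$ by $4/h$. It therefore suffices to analyze $F$.

## 4. Convergence analysis

In this section we use only that $P,D,\omega$ are real entire functions satisfying (H1)–(H4) for an admissible $t$, with $D$ diagonal. Constants in $O(\cdot)$ depend on these fixed data. They do not depend on $a$, $\delta_0$, the perturbation or the iteration index. All statements hold for sufficiently small $\delta_0$. In particular, we assume $\|b\|\le1$.

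### 4.1. The iteration map

Partition a matrix $\Delta$ with $\|\Delta\|\le1$ into blocks $\Delta_{11},\Delta_{12},\Delta_{21},\Delta_{22}$ as in (3.3). By (H2), $D-\Delta_{22}$ is invertible on $H$, and
$$\|(D-\Delta_{22})^{-1}\|\le2\|D^{-1}\|\le1/10. \tag{4.1}$$
Its Schur complement in $F-\Delta$ is $P/h-\Psi_\Delta$, where
$$\Psi_\Delta=\Delta_{11}-1-\omega+(\omega b^T+\Delta_{12})(D-\Delta_{22})^{-1}(\omega b+\Delta_{21}). \tag{4.2}$$
Fix disjoint closed discs $U_j$ centered at the nodes and contained in the interior of $H$.

**LEMMA 4.1.** *For $\|\Delta\|\le1$, the eigenvalues of $F-\Delta$ in $H$ consist of one simple eigenvalue $\lambda^{(j)}(\Delta)$ in each $U_j$. They satisfy*
$$\lambda^{(j)}(\Delta)-\mu_j=h\kappa_j\Psi_\Delta(\mu_j)\,(1+O(h)). \tag{4.3}$$

*Proof.* By (4.1), $\Psi_\Delta=O(1+|\omega|+|\omega|^2\|D^{-1}\|)$ on $H$. Hence (H1) and (H4) give $|h\Psi_\Delta|<|P|$ at all points of $H$ outside the interiors of the discs. Rouché's theorem proves the first assertion.

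On $U_j$, both $\Psi_\Delta$ and $\Psi_\Delta'$ are uniformly bounded. The equation $P(\lambda)=h\Psi_\Delta(\lambda)$ therefore gives $\lambda-\mu_j=O(h)$. Expanding both sides at $\mu_j$ then gives
$$(\lambda-\mu_j)(1/\kappa_j+O(h))=h\Psi_\Delta(\mu_j),$$
which is (4.3). $\square$

Thus a rightmost eigenvalue always exists and is one of the $\lambda^{(j)}(\Delta)$. The next lemma shows that the perturbations generated by the algorithm are symmetric matrices of the form
$$E(\theta,\xi)=\rho\begin{bmatrix}1\\ \xi\end{bmatrix}\begin{bmatrix}1\\ \xi\end{bmatrix}^T,\qquad \rho=\frac{e^{\mathrm i\theta}}{1+\|\xi\|^2},\qquad \theta\in\mathbb R,\ \xi\in\mathbb C^4.$$

**LEMMA 4.2.** *Let $\Delta$ be symmetric with $\|\Delta\|\le1$, and let $\lambda=\lambda^{(j)}(\Delta)$. The perturbation formed from the normalized eigenvectors at $\lambda$ is $E(\theta^+,\xi^+)$, where*
$$\theta^+=\arg\big(P'(\lambda)-h\Psi_\Delta'(\lambda)\big),\qquad \overline{\xi^+}=(D(\lambda)-\Delta_{22})^{-1}(\omega(\lambda)b+\Delta_{21}). \tag{4.4}$$

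*Proof.* Consider the vector function $x=\big(1,\ (D-\Delta_{22})^{-1}(\omega b+\Delta_{21})\big)$. At $\lambda$ it is a right eigenvector, and by symmetry $\bar x$ is a left eigenvector. Differentiating the identity $x^T(F-\Delta)x=P/h-\Psi_\Delta$ at $\lambda$ gives $x^TF'x=P'/h-\Psi_\Delta'$. Hence $v=x/\|x\|$ and $u=e^{\mathrm i\theta^+}\bar x/\|x\|$ satisfy $u^*F'v>0$, and $uv^*=E(\theta^+,\xi^+)$. $\square$

For $\Delta=E(\theta,\xi)$ and $|j|\le R$, formula (4.2) becomes
$$\Psi_\Delta(\mu_j)=\rho-1+\rho^2\xi^T(T_j^{-1}-\rho\xi\xi^T)^{-1}\xi. \tag{4.5}$$
This vanishes at $(\theta,\xi)=(0,0)$, where all the rules are therefore tied. We now describe how the tie is broken.

**LEMMA 4.3.** *Let $\Delta=E(\theta,\xi)$ and $N=\|\xi\|^2$, with $\|\xi\|\le2\delta$ and $|\theta|\le N$. For $|j|>R$ we have $\Re(\lambda^{(j)})=-h(1/4+O(\delta))$. For $|j|\le R$,*
$$\lambda^{(j)}-\mu_j=h\kappa_j\big(\mathrm i\theta-N+\xi^TT_j\xi+O(\delta N)\big), \tag{4.6}$$
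*and the update belonging to $\lambda^{(j)}$ satisfies*
$$\theta^+=-\arg\kappa_j+O(hN),\qquad \xi^+=T_j\bar\xi+O(\|\xi\|^3). \tag{4.7}$$

*Proof.* We have $\rho=1+\mathrm i\theta-N+O(N^2)$. For $|j|>R$, (4.2) gives $\Psi_\Delta(\mu_j)=-1+O(\delta)$, and the first claim follows from (4.3). For $|j|\le R$, combining (4.3) and (4.5) gives (4.6).

In the latter case $\lambda=\lambda^{(j)}$ satisfies $\lambda-\mu_j=O(hN)$. By (H1)–(H3),
$$\omega(\lambda)=O(h^2N^2),\qquad \omega'(\lambda)=O(hN),$$
$$D(\lambda)^{-1}=T_j+O(hN),\qquad P'(\lambda)=1/\kappa_j+O(hN).$$
Put $g=\omega(\lambda)b+\rho\xi$ and $Y=(D(\lambda)-\rho\xi\xi^T)^{-1}$. Then $g=\xi+O(\|\xi\|^3)$ and $Y=T_j+O(N)$. Also
$$\Psi_\Delta'(\lambda)=-\omega'+2\omega'b^TYg-g^TYD'Yg=O(N).$$
Substitution in (4.4) proves (4.7). $\square$

### 4.2. Execution of the machine

The counters are unbounded, so the errors in (4.7) must be controlled relative to each individual component, for all time. This is the purpose of the last inequality in (3.2). Write $K=K(a)$, and let $j_k$ be the rule that applies to $c_k$.

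**PROPOSITION 4.4.** *Start Algorithm 1 at any of the $2\nu$ rightmost eigenvalues of $F$. Then $\lambda_{k+1}\in U_{j_k}\cup U_{-j_k}$ for every integer $1\le k\le K$. The numbers $\Re(\lambda_k)$ with $k\le K+1$ are negative and strictly increasing. If $K=\infty$, they tend to zero. If $K<\infty$, then*
$$\Delta_{K+1}=E(\theta,\xi)\quad\text{with}\quad\theta=\pm\pi/4+O(\delta),\quad\xi=O(\delta).$$

*Proof.* For $\Delta=0$, formulas (4.2) and (4.3) give
$$\Re(\lambda^{(j)})=\begin{cases}-h(\gamma_{|j|}+O(\delta)),&|j|\le R,\\ -h(1/2+O(\delta)),&|j|>R.\end{cases}$$
The $2\nu$ rightmost eigenvalues are therefore those with $|j|>R$. By Lemma 4.2 we can write $\Delta_k=E(\theta_k,\xi_k)$ for all $k\ge1$. Put $N_k=\|\xi_k\|^2$.

We compare $\xi_k$ with the real vectors defined by $y_1=\delta\zeta(c_1)$ and $y_{k+1}=T_{j_k}y_k$. By Proposition 3.1, $|y_k|$ is a positive multiple of $\zeta(c_k)$. Moreover,
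$$\|y_k\|\le1.6\,\delta\,t_+^{k-1},\qquad \min_i|y_{k,i}|\ge\delta\eta2^{-a}t_-^{k-1}. \tag{4.8}$$
We claim that, for all integers $1\le k\le K$,
$$e_k:=\max_i\Big|\frac{\xi_{k,i}}{y_{k,i}}-1\Big|\le\delta(1-2^{-k}),\qquad |\theta_k|\le\delta N_k. \tag{4.9}$$

For $k=1$, apply (4.4) at the starting eigenvalue. Since $D$ is diagonal, it gives $e_1=O(h)$ and $\theta_1=O(h)$. As $h=\delta^4$ and $N_1\ge\delta^2$, (4.9) holds.

Assume (4.9) at index $k$. Then Lemma 4.3 applies, and
$$N_k=y_k^Ty_k(1+O(\delta)),\qquad \xi_k^TT_j\xi_k=y_k^TT_jy_k+O(\delta N_k).$$
For $|j|\le R$ we have $\Re(\kappa_j)=\gamma_{|j|}$, so (4.6) becomes
$$\Re\big(\lambda^{(j)}(\Delta_k)\big)=-hN_k\big(L_{|j|}(\zeta(c_k))+O(\delta)\big).$$
The eigenvalues with $|j|>R$ lie farther to the left. By the margin $\chi$ in Proposition 3.1, every rightmost eigenvalue has index $\pm j_k$. By (3.2),
$$-2hN_k<\Re(\lambda_{k+1})<-hN_k/2. \tag{4.10}$$

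Since $y_k$ is real, conjugating $\xi_k$ does not change $e_k$. Thus (4.7), (4.8) and (3.2) give
$$e_{k+1}\le e_k+O\big(\delta^22^a(t_+^3/t_-)^{k-1}\big)\le e_k+O(\delta_0\,\delta\,2^{-k}).$$
For small $\delta_0$ the last term is at most $\delta2^{-k-1}$. This proves the first inequality in (4.9) at index $k+1$, and with it
$$t_-^2N_k/2\le N_{k+1}\le N_k/4. \tag{4.11}$$
If $k<K$, then $\kappa_{\pm j_k}>0$. Hence $\theta_{k+1}=O(hN_k)=O(hN_{k+1})$, which completes the induction. If $k=K$, then $\arg\kappa_{\pm R}=\pm\pi/4$, and (4.7) gives the stated form of $\Delta_{K+1}$.

Finally, $\Re(\lambda_1)=-h(1/2+O(\delta))<-2hN_1$. The assertions about real parts now follow from (4.10) and (4.11). $\square$

### 4.3. Convergence after halting

The halting rule rotates the perturbation by approximately $\pi/4$, which ends the tie. Since $F$ is real, the complex conjugate of a run is again a run. It therefore suffices to consider $\theta$ near $-\pi/4$. We use coordinates $z=(\varphi,\xi)\in\mathbb R\times\mathbb C^4\cong\mathbb R^9$, where $\varphi=\theta+\pi/4$.

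**PROPOSITION 4.5.** *For every input, $\alpha_\epsilon>0.3h$. There is a closed ball $\mathcal B$ centered at $z=0$, independent of $\delta$, with the following property. If $\Delta_k$ has coordinates in $\mathcal B$, then $\Re(\lambda_{k+1}),\Re(\lambda_{k+2}),\dots$ exceed $0.3h$, are nondecreasing, and converge to $\alpha_\epsilon$.*

*Proof.* We first study the branch $j=R$. Let
$$f(z)=\frac{\Re\big(\lambda^{(R)}(E(\theta,\xi))\big)}{h|\kappa_R|},$$
and let $\Phi(z)$ be the update (4.4) on this branch. With $\lambda^{(R)}=\mu_R+hZ$, the eigenvalue equation reads
$$P(\mu_R+hZ)/h=\Psi_{E(\theta,\xi)}(\mu_R+hZ).$$
Its left side extends analytically to $h=0$, where it equals $Z/\kappa_R$. By the implicit function theorem, $f$ and $\Phi$ are real analytic in the independent variables $(z,h,b)$ near the origin. At $h=0$, formulas (4.4) and (4.5) give
$$f(z)=1-\frac1{\sqrt2}-\frac{\varphi^2}2-\|\xi\|^2+\Re\big(e^{-\mathrm i\pi/4}\xi^TT_R\xi\big)+O(\|z\|^3),$$
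$$\Phi(z)=\big(0,\ e^{\mathrm i\pi/4}T_R\bar\xi\big)+O(\|z\|^2).$$
Since $\|T_R\|\le1/20$, we can choose $\mathcal B$ so that, for all small $\delta$,
$$f\ge\tfrac14,\qquad -3I\preceq\nabla^2f\preceq-\tfrac12I,\qquad \|\Phi'\|\le\tfrac14\qquad\text{on }\mathcal B. \tag{4.12}$$
As $\Phi(0)=O(h)$, the map $\Phi$ sends $\mathcal B$ into itself. Also $|\kappa_R|\ge0.9\sqrt2$, so $\Re(\lambda^{(R)})>0.3h$ on $\mathcal B$. In particular, $\alpha_\epsilon>0.3h$.

For the other branches, (4.2) and (4.3) give
$$\Re(\lambda^{(j)})/h=\Re\big(\kappa_j(e^{-\mathrm i\pi/4}-1-\omega(\mu_j))\big)+O(\|z\|+\delta).$$
The leading term is negative when $\kappa_j>0$, and it equals $-\gamma_R$ for $j=-R$. If $\mathcal B$ is chosen small enough, the algorithm therefore follows $\Phi$ throughout $\mathcal B$.

Next we show that $\alpha_\epsilon$ is attained at a fixed point of $\Phi$. For any $\|\Delta\|\le1$, (4.1) and (4.2) give $\Re(\Psi_\Delta(\mu_j))\le0.1+O(\delta)$. Hence
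$$\Re(\lambda^{(j)}(\Delta))\le h(0.11+O(\delta)),\qquad j\ne\pm R.$$
By compactness and conjugation symmetry, $\alpha_\epsilon=\Re(\lambda_*)$ for some $\lambda_*=\lambda^{(R)}(\Delta_*)$ with $\|\Delta_*\|\le1$.

Let $u,v$ be the corresponding unit eigenvectors, with $u^*F'(\lambda_*)v>0$. The derivative of the eigenvalue in the feasible direction $uv^*-\Delta_*$ is
$$\frac{1-u^*\Delta_*v}{u^*F'(\lambda_*)v}.$$
Its real part cannot be positive, which forces $u^*\Delta_*v=1$. Consequently $\Delta_*v=u$ and $\Delta_*^*u=v$, that is,
$$F(\lambda_*)v=u,\qquad F(\lambda_*)^*u=v. \tag{4.13}$$

Because $D(\lambda_*)$ is a submatrix of $F(\lambda_*)$, four singular values of $F(\lambda_*)$ are at least $20$. The singular value $1$ in (4.13) is therefore simple. By symmetry of $F(\lambda_*)$, the vector $\bar u$ is also a right singular vector for this value, so it is a unimodular multiple of $v$.

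Let $\hat u,\hat v$ consist of the last four entries of $u,v$, and let $v^{(1)}$ be the first entry of $v$. Then $\|\hat u\|=\|\hat v\|$ and $D\hat v-\omega b\,v^{(1)}=\hat u$ at $\lambda_*$. It follows that $19\|\hat v\|\le|\omega(\lambda_*)|=O(h)$. Thus $uv^*=E(\theta_*,\xi_*)$ with $\xi_*=O(h)$.

By (4.13), $F-uv^*$ has the eigenvalue $\lambda_*$ with the same eigenvectors $u,v$. The update (4.4) therefore reproduces $(\theta_*,\xi_*)$, and it gives $\theta_*=-\pi/4+O(h)$. So the corresponding point $z_*$ is interior to $\mathcal B$. It is fixed by $\Phi$, it maximizes $f$, and $h|\kappa_R|f(z_*)=\alpha_\epsilon$.

Since $\nabla f(z_*)=0$, (4.12) yields, for $z\in\mathcal B$,
$$0\le f(z_*)-f(\Phi(z))\le\tfrac32\|\Phi(z)-z_*\|^2\le\tfrac3{32}\|z-z_*\|^2\le\tfrac38\big(f(z_*)-f(z)\big).$$
This proves monotonicity and convergence to $\alpha_\epsilon$. $\square$

*Proof of Theorem 2.2.* Fix a rational $\delta_0$ for which the preceding results hold. Simplicity follows from Lemma 4.1. Proposition 4.4 describes the whole run if $K=\infty$, and the run up to $\lambda_{K+1}$ otherwise. In the latter case $\Delta_{K+1}$ or its conjugate has coordinates in $\mathcal B$, and Proposition 4.5 describes the rest. The rescaling in (3.3) turns the bound $0.3h$ into $1.2$. $\square$

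## 5. Consequences for the convergence theory

We now apply Theorem 2.2 to particular machines.

**COROLLARY 5.1.** *There is a degree $d$ for which the following statements hold on the class of real symmetric $5\times5$ matrix polynomials of degree $d$ with rational coefficients and nonsingular leading coefficient. They refer to Assumption 2.1 and exact arithmetic, and apply both to Algorithm 1 and to its monotone variant.*

1. *It is undecidable whether $\Re(\lambda_k)\to\alpha_\epsilon$.*
2. *No algorithm approximates $\lim_k\Re(\lambda_k)$ to within $1/2$ on all problems for which this sequence is nondecreasing.*
3. *On the problems for which $\Re(\lambda_k)\to\alpha_\epsilon$, no computable function of the coefficients bounds the first $k$ with $\alpha_\epsilon-\Re(\lambda_k)<1$.*

*For a suitable $d$, the same holds if the best estimate from a prescribed number of rightmost starting eigenvalues is used.*

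*Proof.* Take a machine with an undecidable halting set, and choose $2\nu$ at least as large as the number of starts. For $F_a$, the limit is $\alpha_\epsilon>1$ if the machine halts on $a$, and $0$ otherwise. This proves assertions 1 and 2. If the machine halts, the error exceeds one for all $k\le K(a)+1$. A bound as in assertion 3 would therefore give a computable bound on the finite values of $K(a)$, and would decide halting. $\square$

By assertion 2, no computable stopping test can both terminate on all these problems and guarantee that the estimate would improve by at most $1/2$ in later steps.

The construction also bears directly on the question in [11, Remark 5.1]. The monotone variant can fail to converge to any point at all.

**COROLLARY 5.2.** *There is a real symmetric $5\times5$ matrix polynomial with rational coefficients for which, under Assumption 2.1, the monotone variant generates strictly increasing real parts, while neither $\lambda_k$ nor $|\Im(\lambda_k)|$ converges.*

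*Proof.* Take a machine whose states $1$ and $2$ each increment a counter and pass control to the other. By Proposition 4.4, the iterates for $F$ alternate between $U_j\cup U_{-j}$ and $U_l\cup U_{-l}$ for two distinct rules $j,l$, and their real parts increase strictly. $\square$

Finally, consider the spectral value set of a linear system $(A,B,C)$ without feedthrough. For $\epsilon=1$ it is the union of the spectra of $A+B\Delta C$ over $\|\Delta\|\le1$. The basic iteration of [6] takes right and left eigenvectors $x,y$ of a rightmost eigenvalue, with $y^*x>0$, and sets
$$\Delta^+=\frac{(B^*y)(Cx)^*}{\|B^*y\|\,\|Cx\|}. \tag{5.1}$$

**COROLLARY 5.3.** *Assertions 1–3 of Corollary 5.1 hold for iteration (5.1), started at $\Delta=0$, and the spectral value set abscissa. They hold already for systems of one fixed order with real rational matrices, five inputs and five outputs.*

*Proof.* Let $(A,B,C)$ be the block companion realization of $F_a^{-1}$, of order $5d$. Then $A+B\Delta C$ and $F_a-\Delta$ have the same eigenvalues with the same multiplicities, and
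$$C(\lambda I-A-B\Delta C)^{-1}B=(F_a(\lambda)-\Delta)^{-1}.$$
Comparing residues at a simple eigenvalue gives
$$\frac{(Cx)(B^*y)^*}{y^*x}=\frac{vu^*}{u^*F_a'(\lambda)v}.$$
Both denominators are positive, so $\Delta^+=uv^*$. The two iterations coincide. $\square$

## 6. Concluding remarks

For polynomial eigenvalue problems, the convergence theory for small $\epsilon$ can be extended only to partial criteria. Every decidable sufficient condition for convergence to $\alpha_\epsilon$ must omit some problems on which the method succeeds. This remains true when the estimates are monotone and all eigenvalues encountered are simple.

These are worst-case results in exact arithmetic. The examples contain exact ties by design, and we have made no attempt to minimize their degree. They do not conflict with the good performance reported in [11]. We make no claim about restarts from all eigenvalues, about the subclass in which every coefficient is perturbed, or about the methods of [1, 9, 10].

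The construction needs the first coordinate vector to be an eigenvector of $F-E(0,0)$ for several distinct eigenvalues. This cannot happen for $F(\lambda)=\lambda I-A$. Whether convergence of the unstructured iteration of [7] is decidable is not settled here.

## Appendix A. Delay eigenvalue problems

**THEOREM A.1.** *The conclusions of Theorem 2.2 also hold for a computable sequence of $5\times5$ retarded delay eigenvalue problems*
$$F_a(\lambda)=\lambda W-B_0-\sum_{l=1}^{\ell}B_le^{-\lambda\tau_l},$$
*with $\epsilon=1$ and only $B_0$ perturbed. Here $W$ is diagonal with positive diagonal entries, the $B_l$ are real symmetric with computable entries, the delays are positive and rational, and $\ell$ is independent of $a$.*

*Proof.* By Section 4, it suffices to realize (H1)–(H4) with functions of the appropriate form. Take $H=\{\Re(\lambda)\ge-1/2\}$. The $2J$ numbers $e^{-\mu_j}$ are distinct. Hermite interpolation therefore gives a real polynomial in $e^{-\lambda}$ satisfying (H3), which we take as $\omega$. It is bounded on $H$.

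Given nonzero algebraic numbers $b_1,\dots,b_J$, choose $M$th roots $z_j$ of them that tend to $1$ as $M\to\infty$. Let $r$ be the real polynomial of degree less than $2J$ with $1+r(\mu_j)/(1+\mu_j)^{2J}=z_j$. For large $M$ we have $|r(\lambda)/(1+\lambda)^{2J}|\le1/2$ on $H$. Then
$$\phi(\lambda)=\big(1+r(\lambda)/(1+\lambda)^{2J}\big)^M$$
has no zeros in $H$, tends to $1$ at infinity, and satisfies $\phi(\mu_j)=b_j$.

Consider $f=(1+\lambda)\phi$ or $f=(1+\lambda)^{1-2J}\Pi\phi$. The first choice has no zeros in $H$ and takes prescribed nonzero values at the nodes. The second vanishes in $H$ exactly at the nodes, with prescribed nonzero derivatives. In both cases, partial fractions give
$$f(\lambda)=\lambda+c_0+\int_0^\infty g(s)e^{-\lambda s}\,ds,$$
where $c_0$ is real and $g$ is a real polynomial times $e^{-s}$.

Replace the integral by $L^{-1}\sum_{l=1}^{L^2}g(l/L)e^{-\lambda l/L}$. As $L\to\infty$, the error stays uniformly bounded on $H$ and tends to zero uniformly on compact subsets. Add a real polynomial in $e^{-\lambda}$ of degree less than $4J$ that restores the values and first derivatives at the nodes. Its coefficients tend to zero. Call the result $f_L$.

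The quotient $(f_L-f)/f$ is analytic on $H$. For large $L$ its modulus is at most $1/2$ there. For large $|\lambda|$ this follows from $f\sim\lambda$. On the remaining compact set it follows from uniform convergence, with the maximum principle applied near the nodes. Thus $f_L$ has the same interpolation data and the same zeros in $H$ as $f$, and $|f_L|\ge|f|/2$.

Use the first choice to construct $f_1,\dots,f_4$ with $f_i(\mu_j)=1/(S_j)_{ii}$. Choose $t$ and $D$ as in Proposition 3.3, and then use the second choice to construct $P$. Conditions (H1)–(H3) hold by construction. Condition (H4) holds because $\omega$ is bounded and $|P|\to\infty$ in $H$.

All coefficients are computable, and (3.3) has the stated form with $W=\tfrac14\operatorname{diag}(1,h/t,\dots,h/t)$. Since $W$ is nonsingular and unperturbed, the pseudospectrum is bounded in every right half plane. $\square$
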